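\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[square]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\xq}{x^{\mathrm{q}}}
\newcommand{\xc}{x^{\mathrm{c}}}
\newcommand{\TD}{\mathtt{OPT}^{\mathtt{T}}}
\newcommand{\TDAL}{\mathtt{OPT}^{\mathtt{T+AL}}}

\title{Teaching an Active Learner Greedily:\\ A Short Proof via Set Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of teaching an active learner by adding one contrastive example to the answer to each of its queries. Wang, Singla and Chen (2021) bounded the sample complexity of an $\alpha$-approximate greedy teacher by a multi-phase analysis based on a submodularity ratio and a backward curvature. We show that their theorem follows from the textbook argument for greedy set cover, once the teacher is compared with a teaching \emph{set} in place of an optimal teaching \emph{sequence}. The proof takes a few lines and gives more: for every learner and every finite hypothesis class $\cH$, the greedy teacher is within a factor $4\alpha\ln|\cH|$ of the optimal unconstrained teacher, with no dependence on either parameter. The original bound follows with an explicit constant, and we show by example that one degenerate reading of its $O(\cdot)$ notation must be excluded. Finally, we recover and sharpen the guarantee for generalized binary search learners.
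\end{abstract}

\section{Introduction}
An active learner chooses the instances whose labels it receives, whereas in machine teaching \citep{goldman} the choice belongs to a teacher who knows the target. \citet{wang} combined the two settings. In their protocol the learner asks a query, and the teacher answers it and adds a \emph{contrastive example} from a set determined by the query. Their main result (their Theorem~1) bounds the cost of a greedy teacher against that of an optimal unconstrained one, for an arbitrary learner.

The apparent difficulty is that the learner reacts to what it is shown. An optimal sequence of contrastive examples may work only because it provokes good queries, and when replayed after a greedy prefix it may provoke poor ones. The original proof controls this effect with a submodularity ratio $\rho$ and a backward curvature $\gamma$. The resulting recurrence certifies the removal of only about a $1/\gamma$ fraction of the hypotheses. The analysis is therefore restarted on the surviving class, and the lengths of all the phases are summed.

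We avoid the replay altogether. The queries and contrastive examples of an optimal interaction together form a set that refutes every wrong hypothesis, and this property does not involve the learner. At any moment, some member of the set refutes a proportional share of the surviving wrong hypotheses. An $\alpha$-approximate greedy teacher competes with \emph{every} instance, including those that the optimal interaction used as queries, so it removes at least $1/\alpha$ of that share. Our contributions are the following.

\begin{enumerate}[label={\Roman*.},leftmargin=*]
\item We prove an approximation ratio of $4\alpha\ln|\cH|$ for every learner by a single averaging step, and deduce the main theorem of \citet{wang} from it (Section~\ref{sec:general}). The whole argument is Appendix~\ref{app:main}, and it uses no outside result.
\item We settle how the factor $O(\log(|\cH|/\gamma))$ in that theorem can be read when $|\cH|/\gamma$ approaches~$1$. It may tend to zero for learners that ask informative queries, but not for arbitrary learners (Remark~\ref{rem:log}).
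\item For generalized binary search (GBS) learners, we reduce their $\log^2|\cH|$ factor to $\log|\cH|$ and remove a problem-dependent factor (Section~\ref{sec:gbs}).
\end{enumerate}

\subsection{Related Work}
\paragraph{Learning from contrastive examples}
The model, the algorithm and the theorem that we reprove are due to \citet{wang}, and we know of no proof other than theirs. Later, \citet{mansouri} and \citet{ravari} studied learners that know how contrastive examples are chosen and draw inferences from the choice. That is a different model from the one considered here.

\paragraph{Teaching and set cover}
The view of teaching as set cover goes back to \citet{goldman}. The averaging argument that we use is the classical analysis of greedy set cover \citep{johnson,stein,lovasz,chvatal}; see \citet{young} for a survey. It is also well known that such analyses tolerate $\alpha$-approximate greedy choices \citep[e.g.,][]{golovin}. We claim no novelty for this technique. Our observation is that it applies unchanged in the presence of an arbitrary active learner.

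\paragraph{Sequence optimization}
The parameters $\rho$ and $\gamma$ come from the study of string submodular functions and their relaxations \citep{zhang,hunziker}. That theory treats the objective as an abstract function of a sequence. We use instead the fact that the objective counts the elements of a union of fixed sets.

\section{Teaching with Contrastive Examples: Problem Formulation}
This section recalls the setting of \citet{wang}. Let $\cX$ be a set of instances, let $\cH$ be a class of $n\ge2$ distinct functions $\cX\to\{-1,+1\}$, and fix a target $h^\star\in\cH$. We call the other hypotheses \emph{wrong}. An instance $x$ \emph{covers} the set
\[
S(x)=\{h\in\cH: h(x)\ne h^\star(x)\}.
\]

\subsection{Interaction Protocol}
The version space starts as $H_0=\cH$. While $H_{t-1}\neq\{h^\star\}$, round $t$ proceeds as follows.
\begin{enumerate}
\item The learner chooses a query $\xq_t$, as a fixed but arbitrary function of the history and of $H_{t-1}$.
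\item The teacher chooses $\xc_t$ from a nonempty set $\xi(\xq_t)\subseteq\cX$ and reveals the labels of both instances.
\item The version space becomes $H_t=H_{t-1}\setminus\bigl(S(\xq_t)\cup S(\xc_t)\bigr)$.
\end{enumerate}
The map $\xi$ is the \emph{constraint function}. The teacher is \emph{unconstrained} if $\xi\equiv\cX$.

\subsection{Objective}
The teacher wants to minimize the \emph{sample complexity}, which is the number of labeled examples, two per round. Counting rounds instead would affect only constant factors.

Suppose the protocol is started from a class $H\subseteq\cH$ containing $h^\star$, and the teacher shows the sequence $\sigma$. Let $f_H(\sigma)$ be the number of hypotheses removed, by $\sigma$ and by the queries it induces. Writing $\oplus$ for concatenation, the \emph{marginal gain} of $x$ is
\[
\Delta_H(x\mid\sigma)=f_H(\sigma\oplus x)-f_H(\sigma).
\]
It counts everything removed in the next round, whether by the query or by $x$. We drop the subscript when $H=\cH$.

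\section{Greedy Teaching and Its Analysis: A Set Cover Bound}\label{sec:general}
We now state the guarantees that hold for every learner. The proofs are in the appendices.

\subsection{The Optimal Teacher}
A \emph{teaching set} is a set $D\subseteq\cX$ with $\bigcup_{x\in D}S(x)=\cH\setminus\{h^\star\}$. Let $\TD$ be the least size of a teaching set, and let $\TDAL$ be the least sample complexity that an unconstrained teacher can achieve with the given learner. We need only the following immediate relation, also noted by \citet[Lemma~1]{wang}.

\begin{lemma}\label{lem:opt}
For every learner, $\TD\le\TDAL$.
\end{lemma}

\subsection{The Greedy Teacher}
The greedy teacher shows an instance of $\xi(\xq_t)$ with the largest marginal gain. A teacher is \emph{$\alpha$-approximate greedy}, where $\alpha\ge1$, if in every round of its run from $\cH$,
\begin{equation}\label{eq:alpha}
\Delta(\xc_t\mid\xc_{1:t-1})\ \ge\ \frac1\alpha\,\max_{x\in\cX}\Delta(x\mid\xc_{1:t-1}).
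\end{equation}
The parameter $\alpha$ of \citet{wang} is the least value for which the constrained greedy teacher satisfies~\eqref{eq:alpha}. We assume that it is finite, since otherwise there is nothing to prove.

\subsection{Guarantees for the Greedy Teacher}
Our main bound involves no parameter of the learner or of the constraint other than $\alpha$.

\begin{theorem}\label{thm:main}
For every learner, an $\alpha$-approximate greedy teacher finishes within $\lceil\alpha\cdot\TD\cdot\ln n\rceil$ rounds. In particular, its sample complexity is at most $4\alpha\ln n\cdot\TDAL$.
\end{theorem}

To state the original bound we need its two parameters. Let $H$ range over the version spaces with $|H|\ge2$ that some sequence of contrastive examples produces from $\cH$, including $\cH$ itself. Let $x^H$ be the greedy sequence and $\sigma^H$ an optimal unconstrained sequence for the protocol started from $H$.

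\begin{definition}[\textbf{Submodularity ratio and backward curvature}]\label{def:params}
Omitting ratios whose denominator is zero, set
\[
\rho=\min_{H}\ \min_{i,j\ge0}\ \min_{x\in\cX}\
\frac{\Delta_H(x\mid x^H_{1:i})}{\Delta_H(x\mid x^H_{1:i}\oplus\sigma^H_{1:j})},
\qquad
\gamma=\max_H\ \max_{i\ge1}\
\left(1+\frac{f_H(\sigma^H)-f_H(x^H_{1:i}\oplus\sigma^H)}{f_H(x^H_{1:i})}\right).
\]
\end{definition}

These are the quantities $\rho^g$ and $\gamma^g$ of \citet{wang}. Taking $j=0$ shows that $\rho\le1$. Also $\gamma\ge1$, because $\sigma^H$ maximizes $f_H$. The proof of the next theorem uses nothing else about them. We assume $\rho>0$, as the bound is otherwise infinite.

\begin{theorem}[Theorem~1 of \citealp{wang}, with explicit constants]\label{thm:wsc}
Let $L=\max\{\ln(n/\gamma),\,\rho/4\}$. For every learner, the sample complexity of the $\alpha$-approximate greedy teacher is at most
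\begin{equation}\label{eq:wsc}
32\left(\frac{\alpha\, L\ln n}{\rho\gamma\ln\bigl(\gamma/(\gamma-1)\bigr)}+\frac{\alpha\, L}{\rho\gamma}\right)\cdot\TDAL,
\end{equation}
where the first term is read as $0$ when $\gamma=1$.
\end{theorem}

Theorem~\ref{thm:main} saves the factor $1/\rho$ in~\eqref{eq:wsc}. It saves a further factor of order $\log n$ when, for example, $2\le\gamma\le\sqrt n$.

The original statement has $O(\log(n/\gamma))$ where~\eqref{eq:wsc} has $L$. Since $L\le\max\{\ln(n/\gamma),1\}$, Theorem~\ref{thm:wsc} gives that statement in full under the usual convention that a logarithm inside $O(\cdot)$ is at least a constant. One could also read it strictly, letting the logarithm tend to zero as $\gamma/n\to1$. The next remark deals with that reading. Call a learner \emph{informative} if, as long as a wrong hypothesis survives, it queries an instance on which the version space disagrees.

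\begin{remark}\label{rem:log}
(a) If $\gamma\le n/2$, or if the learner is informative, then $L=\ln(n/\gamma)$, so the strict reading holds as well.
(b) For arbitrary learners the strict reading is false: with $\ln(n/\gamma)$ in place of $L$, the bound~\eqref{eq:wsc} fails whatever constant replaces $32$.
\end{remark}

\section{Teaching Generalized Binary Search Learners}\label{sec:gbs}
With version space $V$, the GBS learner queries an instance that minimizes $|\sum_{h\in V}h(x)|$. For this learner $\alpha$ can be bounded through two notions from \citet{nowak}.

\begin{definition}[\textbf{$k$-neighborly}]
Join two instances by an edge if at most $k$ hypotheses of $\cH$ label them differently. The pair $(\cX,\cH)$ is $k$-neighborly if this graph is connected.
\end{definition}

\begin{definition}[\textbf{Coherence parameter}]
Let $c^\star=\min_P\max_{h\in\cH}|\mathbb{E}_{x\sim P}\,h(x)|$, where $P$ ranges over the distributions on $\cX$.
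\end{definition}

\begin{theorem}\label{thm:gbs}
Let $(\cX,\cH)$ be $k$-neighborly with $0<c^\star<1$. For the GBS learner and any constraint function, the sample complexity of the greedy teacher is at most $4\alpha\ln n\cdot\TDAL$, and
\[
\alpha\ \le\ \max\Bigl\{k+2,\ \frac{2}{1-c^\star}\Bigr\}\ \le\ \max\Bigl\{\frac{k}{c^\star},\ \frac{2}{1-c^\star}\Bigr\}.
\]
\end{theorem}

This implies Theorem~3 of \citet{wang}. That theorem has the weaker of these two bounds on $\alpha$ and the approximation ratio $(\alpha/\epsilon)\cdot O(\log^2n)$, where $\epsilon=\min\{\frac{1-c^\star}{1+c^\star},\frac{c^\star}{k-c^\star}\}\le1$. It is vacuous when $c^\star\in\{0,1\}$.

\section{Conclusion}
We gave a short proof of the general guarantee for greedy teaching of an active learner. A teaching set remains a teaching set whatever the learner asks, so the classical set cover argument applies in every round. As a result, the submodularity ratio, the backward curvature and the division into phases can all be dropped. The constraint on the contrastive examples costs a factor $\alpha$, and the rest of the guarantee is the familiar logarithm from passive teaching.

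\appendix

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:wsc}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
An optimal interaction removes every wrong hypothesis, so its queries and contrastive examples form a teaching set of size at most $\TDAL$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a teaching set $D$ of size $d=\TD$, and let $R_t=H_t\setminus\{h^\star\}$ be the set of wrong hypotheses left after round $t$. The $d$ sets $S(z)$ with $z\in D$ cover $R_{t-1}$, so one of them contains at least $|R_{t-1}|/d$ of its members. For that $z$, whatever the query is,
\[
\Delta(z\mid\xc_{1:t-1})=\bigl|R_{t-1}\cap\bigl(S(\xq_t)\cup S(z)\bigr)\bigr|\ \ge\ \frac{|R_{t-1}|}{d}.
\]
By~\eqref{eq:alpha}, round $t$ removes at least $|R_{t-1}|/(\alpha d)$ hypotheses. Hence
\[
|R_t|\ \le\ (n-1)\Bigl(1-\frac1{\alpha d}\Bigr)^{t}\ <\ n\,e^{-t/(\alpha d)},
\]
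and no wrong hypothesis survives $\lceil\alpha d\ln n\rceil$ rounds. Since $\alpha d\ln n\ge\frac12$, the sample complexity is at most $2\lceil\alpha d\ln n\rceil\le4\alpha d\ln n$, and $d\le\TDAL$ by Lemma~\ref{lem:opt}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wsc}]
Put $\lambda=L/\rho$. Then $\lambda\ge\frac14$, and $\lambda\ge\ln(n/\gamma)$ because $\rho\le1$. By Theorem~\ref{thm:main}, it suffices to show that
\[
\frac{\lambda\ln n}{\gamma\ln\bigl(\gamma/(\gamma-1)\bigr)}+\frac\lambda\gamma\ \ge\ \frac{\ln n}{8}.
\]
Both terms are nonnegative. If $\gamma\ge2$, then $\gamma\ln\bigl(1+\frac1{\gamma-1}\bigr)\le\frac{\gamma}{\gamma-1}\le2$, so the first term is large enough. If $\gamma<2$, then $\ln n\le\lambda+\ln2\le4\lambda$, so the second term is large enough.
\end{proof}

\section{Proof of Remark~\ref{rem:log}}
This appendix concerns only the strict reading of the $O(\cdot)$ notation. None of the theorems depends on it.

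\begin{proof}[Proof of (a)]
We must show that $\rho/4\le\ln(n/\gamma)$. This is clear if $\gamma\le n/2$, so let $\gamma>n/2\ge1$ and let the learner be informative. Choose a class $H$ and a greedy prefix $u=x^H_{1:i}$ that attain $\gamma$. Write $\sigma=\sigma^H$, $N=f_H(\sigma)=|H|-1$ and $M=f_H(u\oplus\sigma)$. Since $M\ge f_H(u)$,
\[
\frac n2<\gamma=1+\frac{N-M}{f_H(u)}\le\frac{N}{f_H(u)}.
\]
Thus $f_H(u)=1$ and $M=N+1-\gamma\le n-\gamma$. Moreover $M<N$, so a wrong hypothesis survives the run on $u\oplus\sigma$, and every query of that run removes a hypothesis. It follows that $u$ is a single instance and that $|\sigma|\le M$.

Now consider the run from $H$ on $\sigma$ alone, which removes $N$ hypotheses. Its contrastive examples cover at most $M$ members of $H$, since they all occur in $u\oplus\sigma$. By the definition of $\rho$ with $i=0$, its query in round $j+1$ removes at most
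$\Delta_H(u\mid\sigma_{1:j})\le\Delta_H(u\mid\emptyset)/\rho=1/\rho$ hypotheses. Therefore
\[
\frac n2<N\le M+\frac{|\sigma|}{\rho}\le\frac{2(n-\gamma)}{\rho},
\]
which gives $\rho/4<1-\gamma/n\le\ln(n/\gamma)$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $m=n-1\ge5$, $\cH=\{h^\star,h_1,\dots,h_m\}$ and $\cX=\{a,b,e_1,\dots,e_m\}$, with $S(e_i)=\{h_i\}$ and $S(a)=S(b)=\emptyset$. Let $\xi\equiv\{a\}$, and put
\[
\tau=(\underbrace{b,\dots,b}_{m-4},\,e_m,\,e_{m-1}).
\]
Call the learner \emph{attentive} if the contrastive examples shown so far all equal $a$ or form a prefix of $\tau$. If it is attentive and some $h_i$ survives, it queries $e_i$ for the least such $i$. Otherwise it queries $a$.

From any initial class the greedy teacher shows only $a$, so the learner stays attentive. After a greedy prefix that leaves a wrong hypothesis, every marginal gain is therefore at least $1$. No marginal gain ever exceeds $2$. Hence $\alpha\le2$ and $\rho\ge\frac12$.

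From $\cH$, the sequence $\tau$ finishes in $m-2$ rounds. Any sequence that finishes within $m-2$ rounds has two rounds that each remove two hypotheses. In both, the learner is attentive and the teacher shows some $e_i$. The history before the second is then a proper prefix of $\tau$ containing some $e_i$, so it is $(b,\dots,b,e_m)$, and the last example must be $e_{m-1}$. Thus $\tau$ is the unique optimal sequence.

We have $f(a)=1$ and $f(\tau)=m$, while the run on $a\oplus\tau$ removes exactly $h_1,h_2,h_m,h_{m-1}$. So $\gamma\ge1+(m-4)=n-4$, and $\ln(n/\gamma)\le4/(n-4)$. Since $\gamma\ln(\gamma/(\gamma-1))\ge1$, the parenthesis in~\eqref{eq:wsc}, with $\ln(n/\gamma)$ in place of $L$, is at most $16(1+\ln n)/(n-4)$. This tends to $0$ as $n\to\infty$, whereas the sample complexity of any teacher is at least $\TDAL$.
\end{proof}

\section{Proof of Theorem~\ref{thm:gbs}}
\begin{proof}
The bound on the sample complexity is Theorem~\ref{thm:main}. To bound $\alpha$ we repeat the argument of \citet[Theorem~1]{nowak}. Fix a round with version space $V$ of size $v\ge2$, and put $W(x)=\sum_{h\in V}h(x)$. Let $g$ be the size of the smaller side when the query splits $V$ by label. Then $\min_x|W(x)|=v-2g$, and $g\ge1$ because the hypotheses are distinct. Every marginal gain in this round lies between $g$ and $v$, so it suffices to bound $v/g$.

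Suppose that $W$ is everywhere positive or everywhere negative. For a distribution $P$ attaining $c^\star$, we get $v-2g\le|\mathbb{E}_{x\sim P}W(x)|\le c^\star v$. Hence $v/g\le2/(1-c^\star)$.

Otherwise, either $W$ vanishes somewhere, so that $v=2g$, or connectivity gives adjacent instances with $W(x)>0>W(x')$, so that $2(v-2g)\le W(x)-W(x')\le2k$. In both cases $v\le k+2g\le(k+2)g$.

This proves the first bound on $\alpha$. The second holds because $k+2$ is the average of $k/c^\star$ and $2/(1-c^\star)$ with weights $c^\star$ and $1-c^\star$.
\end{proof}

\end{document}
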